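# The Rahmati–Duman Inequality Is Tight up to Order $(1-d)^{3/2}$ for Large-Alphabet Deletion/Substitution Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every transmitted symbol is routed at random through one of several deletion/substitution channels. An inequality of Rahmati and Duman bounds the resulting capacity by the average of the individual capacities plus an entropy term. We determine how far this term can be reduced if the inequality is to hold for all finite alphabets and substitution matrices. For fixed routing probabilities $\lambda$ and a common deletion probability $d\to1$, the smallest valid term is $(1-d)H(\lambda)-\Theta((1-d)^{3/2})$, where $(1-d)H(\lambda)$ is the original term. The lower bound comes from explicit channels on growing alphabets. The upper bound strictly sharpens the inequality, also for binary channels. For arbitrary parameters, we find the smallest valid term to within $3.5$ nats per received symbol. We also show that the capacity of the $q$-ary deletion channel is not convex in $d$ when $q$ is sufficiently large, and that convexity in the channel matrix fails for binary channels with asymmetric substitutions. Convexity in $d$ for the binary deletion channel is not decided here.

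## I. Introduction

A deletion/substitution channel $(d,W)$ removes each transmitted symbol independently with probability $d$, and passes each remaining symbol through a stochastic matrix $W$ between finite alphabets. The receiver sees the results in order, but is not told where the deletions took place. Dobrushin's coding theorem [1] expresses the capacity $C(d,W)$ as a multi-letter limit. No closed form is known, even for the capacity $C(d)$ of the binary deletion channel.

Inequalities between the capacities of different channels are therefore useful. Dalai [2] conjectured that $C(d)$ is convex. The preprint [3] asserted that capacity is convex in the channel matrix for all memoryless channels with synchronization errors. Its argument leaves out the information carried by the order in which the outputs of two channels are interleaved. Rahmati and Duman [4], [5] accounted for this information as follows.

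Route each symbol independently through the channel $(d_j,W_j)$ with probability $\lambda_j$, where $1\le j\le P$, and put

$$p_j=1-d_j,\qquad p=1-d=\sum_j\lambda_jp_j,\qquad \theta_j=\frac{\lambda_jp_j}{p},\qquad W=\sum_j\theta_jW_j .$$

This parallel concatenation is the channel $(d,W)$, and

$$C(d,W)\le\sum_j\lambda_jC(d_j,W_j)+pH(\theta).\tag{1}$$

The inequality is stated in [4] for binary channels, but its proof applies to all finite alphabets and substitution matrices.

The entropy term in (1) vanishes when one of two channels deletes everything. Combined with the computations in [6], this case gave $C(d)\le0.4143(1-d)$ bits for $d\ge0.65$ [4]. The constant has since been lowered to $0.3578$ [7] and to $1/4$ [8], and further recent bounds appear in [9], [10]. In other cases the term is an obstacle. For instance, the closed-form bound of [11] for $d<1/2$ assumes convexity, and without that assumption it falls back on (1). Bounds for larger alphabets are given in [5], [12]–[14]. We are not aware of earlier work that determines how much of the entropy term is necessary.

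In this paper, we study the smallest quantity that can replace it, namely

$$\Delta=\sup_{W_1,\dots,W_P}\Big[C(d,W)-\sum_j\lambda_jC(d_j,W_j)\Big].$$

Here the $\lambda_j$ and $d_j$ are fixed, and the supremum is over matrices with common, but arbitrary, finite input and output alphabets. Convexity would mean $\Delta\le0$. We prove that, for fixed $\lambda$ and $d_1=\dots=d_P=d\to1$,

$$\Delta=(1-d)H(\lambda)-\Theta\big((1-d)^{3/2}\big).$$

Thus, in this generality, the entropy term cannot be multiplied by any constant smaller than one. It can be reduced by an amount of order $(1-d)^{3/2}$, and by no more. The examples that establish this use large alphabets and different matrices $W_j$. We also show that a positive term remains necessary for pure deletion channels on large alphabets, and for binary channels with asymmetric substitutions. Each of these facts disproves the general assertion of [3].

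Several of our tools are standard. Repeating symbols to counter heavy deletion appears in [15], and revealing block lengths to the receiver appears in [6]. Upper bounds through a test output distribution are used for deletion-type channels in [11]. Our upper bound on $\Delta$ starts from the decomposition in [4] and estimates two terms that are discarded there.

Section II contains the main theorem. Section III estimates $\Delta$ uniformly in all parameters and treats the $q$-ary deletion channel. Section IV gives the binary example, and Section V concludes. Two local estimates are proved in the Appendix.

## II. Main Theorem

Information is measured in nats unless stated otherwise, and $h$ is the binary entropy function. We assume throughout that $P\ge2$, $\lambda_j>0$ and $0<d_j<1$.

Let $I_N$ be the largest mutual information between an input of length $N$ and the output of a given channel $(d,W)$. The output of two consecutive blocks is a function of their separate outputs, so $I_N$ is subadditive. Dobrushin's theorem [1] identifies the capacity with $\lim I_N/N$, and hence

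$$C(d,W)=\lim_{N\to\infty}\frac{I_N}{N}=\inf_{N\ge1}\frac{I_N}{N}.\tag{2}$$

**Theorem 1.** *Let $\sigma=\sum_jp_j$ and $c=\frac1{384}\max_k(1-\theta_k)\theta_k^{5/2}(\lambda_kd_kd)^2$. Then*

$$pH(\theta)-p\Big(\sqrt{2\sigma}+\max_jp_j\Big)\le\Delta\le pH(\theta)-c\,p^{3/2}.\tag{3}$$

*In particular, there is $c_\lambda>0$, depending only on $\lambda$, such that for $d_1=\dots=d_P=d\ge1/2$,*

$$c_\lambda(1-d)^{3/2}\le(1-d)H(\lambda)-\Delta\le\big(\sqrt{2P}+1\big)(1-d)^{3/2}.$$

For example, take two equally likely channels with $d_1=d_2=0.99$. Then $\Delta$ exceeds $69\%$ of the term in (1). For $d_1=d_2=0.9999$, it exceeds $97\%$.

*Proof.* We begin with the construction for the lower bound. Let $q\ge2$ and $K=\ln q$. The input alphabet is $\{1,\dots,q\}^R$, and we call its coordinates *tracks*. For a distribution $\nu$ on the tracks, the matrix $W^\nu$ draws a track $i$ from $\nu$ and maps the input letter $x$ to $(i,x(i))$. We write $C_{R,q}(d)$ for $C(d,W^\nu)$ when $\nu$ is uniform.

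Fix $\tau>0$. Take $P$ disjoint groups of tracks, of sizes $R_j=\lceil\theta_j\tau K/2\rceil$, and let $W_j$ read a uniformly chosen track of group $j$. The other groups do not affect its output, so $C(d_j,W_j)=C_{R_j,q}(d_j)$. The mixture is $W=W^\nu$, where $\nu_i=\theta_j/R_j$ on group $j$. Therefore

$$\sum_i\nu_i^2=\sum_j\frac{\theta_j^2}{R_j}\le\frac{2}{\tau K}.$$

Apply Lemma 1 below with $m=\lceil\tau/p\rceil$, so that $(m-1)p<\tau\le mp$. It gives

$$\frac{C(d,W)}p\ge K+\ln\tau-2-\frac\tau2 .\tag{4}$$

Define $\psi(v)=v$ for $0<v\le1$ and $\psi(v)=1+\ln v$ for $v>1$. Lemma 2 gives

$$\limsup_{q\to\infty}\Big[\frac{C(d_j,W_j)}{p_j}-K\Big]\le\ln(\theta_j\tau)-2+p_j+\psi\Big(\frac{p_j}{\theta_j\tau}\Big).\tag{5}$$

We average (5) with weights $\theta_j$ and subtract the result from (4). Since $\theta_j/p_j=\lambda_j/p$, we obtain, for every $\tau>0$,

$$\frac\Delta p\ge H(\theta)-\frac\tau2-\sum_j\theta_jp_j-\sum_j\theta_j\psi\Big(\frac{p_j}{\theta_j\tau}\Big).\tag{6}$$

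As $\psi(v)\le v$, the last sum is at most $\sigma/\tau$. The choice $\tau=\sqrt{2\sigma}$ proves the lower bound in (3).

For $P=2$, the upper bound follows from Lemmas 3 and 4, in which the two channels may be numbered in either order. For $P>2$, fix $k$ and merge the other channels into one channel of weight $1-\lambda_k$. Apply the two-channel result to the merged channel and channel $k$, and then apply (1) to the merged channel. The entropy terms add up to

$$p\,h(\theta_k)+p(1-\theta_k)H\Big(\Big(\frac{\theta_j}{1-\theta_k}\Big)_{j\ne k}\Big)=pH(\theta),$$

and the subtracted term is the one with index $k$ in the definition of $c$.

Finally, when all $d_j$ equal $d$, we have $\theta=\lambda$ and $\sigma=Pp$. This gives the last assertion. ∎

It remains to prove the four lemmas. In the first two, $d=1-p$ is any number in $(0,1)$.

**Lemma 1.** *Let $\gamma(s)=\ln(1+1/s)+s^{-1}\ln(1+s)$. For every $\nu$ and every integer $m\ge1$,*

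$$\frac{C(d,W^\nu)}p\ge K-\frac{(m-1)pK}{2}\sum_i\nu_i^2-\gamma(mp).$$

*The function $\gamma$ is decreasing, and $\gamma(s)\le1+s/2-\ln s$.*

*Proof.* Form $X$ from $M$ independent uniform input letters by repeating each of them $m$ times. Let $Y$ be the output, and let $U$ list the numbers of survivors in the $M$ runs.

The entries of $U$ have mean $mp$. Among distributions on the nonnegative integers with mean $s$, the geometric distribution has the largest entropy, which is $s\gamma(s)$. Hence $H(U)\le Mmp\,\gamma(mp)$.

The pair $(Y,U)$ shows which tracks were read in each run. This pattern is independent of $X$, and each distinct pair of a run and a track that is read reveals $K$ nats. Thus

$$I(X;Y,U)=MK\sum_i\big(1-(1-p\nu_i)^m\big)\ge MK\Big(mp-\binom m2p^2\sum_i\nu_i^2\Big).$$

Now use $I(X;Y)\ge I(X;Y,U)-H(U)$, divide by $Mmp$, and let $M\to\infty$.

Both summands of $\gamma$ are decreasing. The stated bound on $\gamma$ follows from $(1+s)\ln(1+s)\le s+s^2/2$. ∎

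**Lemma 2.** *Let $\phi_m(u)=\frac1m\sum_{i=0}^{m-1}\big(1-(1-u)^i\big)$. For every integer $n\ge1$,*

$$\frac{C_{R,q}(d)}p\le K-\frac{h(p)}p+\max_{1\le m\le n}\Big[\ln m-(K-2\ln n)\,\phi_m\Big(\frac pR\Big)\Big]+\frac1n+\frac{\ln(n+1)}{np}.\tag{7}$$

*Consequently, if $p$ is fixed, $q\to\infty$ and $R/K\to\tau/2>0$, then*

$$\limsup\Big[\frac{C_{R,q}(d)}p-K\Big]\le\ln\tau-2+p+\psi\Big(\frac p\tau\Big).\tag{8}$$

*Proof.* Let $\mu_x$ be the output distribution for an input word $x$ of length $n$. For any distribution $Q$ on output words, (2) gives

$$nC_{R,q}(d)\le I_n\le\max_xD(\mu_x\|Q).$$

We define $Q$ as follows. The length is uniform on $\{0,\dots,n\}$. The letters are then drawn one at a time, each of the $Rq$ letters $z$ having probability proportional to

$$q^{-1}+n^{-2}\,\mathbf 1\{z\text{ has already appeared}\}.$$

These weights sum to at most $R+1/n\le Re^{1/n}$. Let $\operatorname{rep}(y)$ be the length $|y|$ minus the number of distinct letters in $y$. Then

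$$-\ln Q(y)\le\ln(n+1)+|y|\Big(K+\ln R+\frac1n\Big)-(K-2\ln n)\operatorname{rep}(y).\tag{9}$$

Fix $x$. For an output letter $z=(i,s)$, let $m_z$ be the number of positions $t$ with $x_t(i)=s$. The $l$th letter of $y$ has at most $m_{y_l}$ possible origins, so

$$\mu_x(y)\le\Big(\frac pR\Big)^{|y|}d^{\,n-|y|}\prod_{l=1}^{|y|}m_{y_l}.\tag{10}$$

Put $u=p/R$. The number of occurrences of $z$ in the output is binomial with parameters $m_z$ and $u$. For $m_z\ge1$, the expected contribution of $z$ to $\operatorname{rep}(Y)$ is therefore

$$um_z-1+(1-u)^{m_z}=um_z\,\phi_{m_z}(u).$$

Adding (9) to the logarithm of (10) and taking expectations, we get

$$D(\mu_x\|Q)\le\ln(n+1)+np\Big(K+\frac1n\Big)-nh(p)+\sum_{z:\,m_z\ge1}um_z\big[\ln m_z-(K-2\ln n)\phi_{m_z}(u)\big].$$

Since $\sum_zum_z=np$, this proves (7).

For (8), first keep $n$ fixed. We have $\phi_m(u)=(m-1)u/2+O(u^2)$, so the $m$th term of the maximum tends to $\ln m-(m-1)p/\tau$. Next let $n\to\infty$ and use $h(p)/p\ge1-p-\ln p$. With $v=p/\tau$ and $s=mv$, the left side of (8) is at most

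$$\ln\tau-1+p+\sup_{s\ge v}(\ln s-s+v).$$

The supremum is attained at $s=\max(1,v)$ and equals $\psi(v)-1$. ∎

We now return to a general parallel concatenation, with input $X$ of length $N$ and output $Y$. Let $F=(F_1,\dots,F_N)$ record the channel used by each input symbol, and let $G$ record the channel used by each received symbol. Let $X_j$ and $Y_j$ be the input and output words of channel $j$, and put $\bar Y=(Y_1,\dots,Y_P)$. Define

$$\bar C=\sum_j\lambda_jC(d_j,W_j),\qquad \Gamma(x)=I(F;\bar Y\mid X=x)+H(G\mid\bar Y,X=x).$$

**Lemma 3.** *Uniformly over the distribution of $X$,*

$$I(X;Y)\le N\bar C+NpH(\theta)-E\,\Gamma(X)+o(N),\tag{11}$$

$$I(X;Y)\le N\bar C+H(G\mid F)+o(N).\tag{12}$$

*Since $\Gamma\ge0$, inequality (1) follows for all finite alphabets.*

*Proof.* Given $(X,F)$, the words $Y_j$ are independent, and the law of $Y_j$ depends only on $X_j$. With $N_j=|X_j|$, it follows that

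$$I(X,F;\bar Y)\le\sum_jI(X_j;Y_j)\le\sum_jI(X_j;Y_j\mid N_j)+P\ln(N+1).$$

By (2), for each $\epsilon>0$, channel $j$ satisfies $I_n\le n(C(d_j,W_j)+\epsilon)+O_\epsilon(1)$ for all $n$. Since $EN_j=\lambda_jN$, we obtain

$$I(X,F;\bar Y)\le N\bar C+o(N).\tag{13}$$

The output $Y$ is a function of $(\bar Y,G)$. Hence

$$\begin{aligned}I(X;Y)&\le I(X;\bar Y)+I(X;G\mid\bar Y)\\&\le I(X,F;\bar Y)-I(F;\bar Y\mid X)+H(G)-H(G\mid\bar Y,X).\end{aligned}$$

Given its length, $G$ has i.i.d. entries with law $\theta$, so $H(G)\le NpH(\theta)+\ln(N+1)$. Together with (13), this proves (11).

As $X$ and $F$ are independent, we also have

$$I(X;Y)\le I(X;\bar Y,G\mid F)\le I(X,F;\bar Y)+H(G\mid F),$$

which proves (12). ∎

The next lemma shows that the two parts of $\Gamma$ cannot both be small. To see why, suppose that a received symbol can be located to within about $m$ input positions. It then reveals about $1/m$ nats about $F$. With probability about $mp$, its order relative to a symbol from the other channel is uncertain. The sum $1/m+mp$ is at least $2\sqrt p$, and there are about $Np$ received symbols.

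**Lemma 4.** *Let $P=2$ and $L=\lceil d/(2p)\rceil$. For all $W_1,W_2$ and every input word $x$ of length $N>L$,*

$$\Gamma(x)\ge(N-L-1)\,\frac{\theta_1\theta_2^{5/2}(\lambda_2d_2d)^2}{384}\,p^{3/2}.$$

*Proof.* We condition on $X=x$ throughout. Let $V$ be the set of positions that use channel 2 and survive, and put

$$A=I(F;Y_1,G\mid V),\qquad B=H(G\mid Y_1,V).$$

Given $V$, the word $Y_2$ is independent of $(G,Y_1)$. Thus $H(G\mid\bar Y)\ge B$.

Given $F$, the set $V$ is independent of $Y_1$. Thus

$$I(F;\bar Y)\ge I(F;Y_1)=I(F,V;Y_1)\ge I(F;Y_1\mid V)\ge A-B.$$

Consequently $\Gamma(x)\ge\max(A,B)\ge(A+B)/2$.

Put $r_j=\lambda_jp_j=p\theta_j$ and $\beta=\lambda_2d_2/(1-r_2)$, so that $\lambda_2d_2\le\beta\le1$. Let $J$ range over the intervals in $\{2,\dots,N-1\}$ of length $\ell\in\{1,\dots,L\}$. For such an interval and an output letter $y$, define

$$w=\sum_{t\in J}W_1(y\mid x_t),\qquad\pi_t=\frac{W_1(y\mid x_t)}{w}\quad(t\in J),\qquad\kappa=\sum_{t\in J}\pi_t^2 .$$

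Letters with $w=0$ are omitted. Let $T$ and $T'$ be independent with law $\pi$. The Appendix shows that

$$A\ge r_1r_2^2\sum_Jd^{\,\ell-1}\sum_yw\,\frac{\beta^2\kappa}2,\tag{14}$$

$$B\ge r_1r_2^2\sum_Jd^{\,\ell-1}\sum_yw\,r_2\,E\big(|T-T'|-1\big)_+.\tag{15}$$

By the Cauchy–Schwarz inequality, $T-T'$ takes each integer value with probability at most $\kappa$. Hence

$$E\big(|T-T'|-1\big)_+\ge\int_1^\infty\big(1-(2u+1)\kappa\big)_+\,du=\frac{(1-3\kappa)_+^2}{4\kappa}.$$

We claim that

$$\frac{\beta^2\kappa}2+r_2\,E\big(|T-T'|-1\big)_+\ge\frac{\beta^2\sqrt{r_2}}{12}.$$

If $\kappa\ge1/6$, the first term suffices. Otherwise the left side is at least $\beta^2\kappa/2+r_2/(16\kappa)\ge\beta\sqrt{r_2/8}$, which also suffices.

For each $J$, we have $\sum_yw=\ell$ and $d^{\,\ell-1}\ge1-(\ell-1)p\ge1/2$. There are at least $N-L-1$ intervals of each length, and $\sum_{\ell\le L}\ell\ge d^2/(8p^2)$. Adding (14) and (15) therefore gives

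$$A+B\ge(N-L-1)\,\frac{r_1r_2^{5/2}\beta^2d^2}{192\,p^2}.$$

The lemma follows from $r_j=p\theta_j$ and $\beta\ge\lambda_2d_2$. ∎

## III. Some Extensions and Implications

### A. An Estimate Valid for All Parameters

The lower bound in Theorem 1 is weak when $\sigma$ is large, as happens when many channels are concatenated. The following estimate has an absolute error per received symbol.

**Theorem 2.** *Let $\Lambda=\sum_j\theta_j\ln\dfrac1{\max(\theta_j,p_j)}$. For all $P$, $\lambda$ and $d_1,\dots,d_P$,*

$$\Lambda-\frac52\le\frac\Delta p\le\Lambda+1.$$

*Proof.* For the lower bound, take $\tau=1$ in (6), and use $\psi(v)\le1+\ln\max(1,v)$ and $\sum_j\theta_jp_j\le1$.

For the upper bound, let $\mathcal S=\{j:p_j>\theta_j\}$ and $s=\sum_{j\in\mathcal S}\theta_j$. Obtain $G'$ from $G$ by replacing every label in $\mathcal S$ by one new symbol. Let $U$ be the deletion pattern at the positions $t$ with $F_t\in\mathcal S$. Then $(F,G',U)$ determines $G$, and

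$$H(G')\le Np\Big(\sum_{j\notin\mathcal S}\theta_j\ln\frac1{\theta_j}+s\ln\frac1s\Big)+\ln(N+1),$$

$$H(U\mid F)=N\sum_{j\in\mathcal S}\lambda_jh(p_j)\le Np\sum_{j\in\mathcal S}\theta_j\ln\frac e{p_j}.$$

Thus $H(G\mid F)\le Np\big(\Lambda+s\ln(e/s)\big)+o(N)$. Since $s\ln(e/s)\le1$, the claim follows from (12). ∎

For $P$ equally likely channels with a common deletion probability, the smallest valid term is therefore $\ln\min\{P,1/(1-d)\}+O(1)$ per received symbol. Inequality (1) has $\ln P$ in its place.

### B. Pure Deletion Channels on Large Alphabets

With a single track, $C_{1,q}(d)$ is the capacity of the ordinary $q$-ary deletion channel. Lemmas 1 and 2 are precise enough to show that the analogue of Dalai's conjecture fails for large $q$. The cause is that the repetition length $m$ must be an integer.

**Theorem 3.** *Let $g(a)=\max_{m\in\{1,2,\dots\}}\big[\ln(am)-a(m-1)/2\big]$. For fixed $a>0$ and $K=\ln q\to\infty$,*

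$$K\,C_{1,q}\Big(1-\frac aK\Big)=a(K-\ln K-1)+a\,g(a)+o(1).\tag{16}$$

*For all sufficiently large $q$, the function $d\mapsto C_{1,q}(d)$ is not convex.*

*Proof.* Put $p=a/K$. Lemma 1, applied with an $m$ that attains $g(a)$, gives the lower bound in (16).

For the upper bound, use (7) with $n=\lceil K^2\rceil$. Its last two terms tend to zero, and $h(p)/p=\ln K-\ln a+1+o(1)$. For $m\ge2$ and $0\le i\le m-1$,

$$1-(1-p)^i\ge\tfrac12\min(ip,1)\ge\frac{i}{2(m-1)}\min\big((m-1)p,1\big).$$

Hence $\phi_m(p)\ge\frac14\min((m-1)p,1)$.

For large $q$ we have $\ln n\le K/8$, so the $m$th term of the maximum in (7) is at most

$$\ln m-\tfrac18\min\big(a(m-1),K\big).$$

This is nonpositive for $m_0<m\le n$, where $m_0$ depends only on $a$. The term with $m=1$ is zero, so the maximum may be restricted to $m\le m_0$. Each of these finitely many terms tends to $\ln m-a(m-1)/2$. This proves (16).

For $1\le a\le4/3$, the maximum defining $g$ is attained at $m=2$, because $\ln(3/2)<a/2<\ln2$. On this interval,

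$$a\,g(a)=a\ln(2a)-a^2/2.$$

The second derivative is $1/a-1$, so the function is strictly concave there. Both $d=1-a/K$ and the first term on the right of (16) are affine in $a$. Applying (16) at $a=1$, $7/6$ and $4/3$ shows that midpoint convexity fails for all large $q$. ∎

## IV. Failure of Convexity for Binary Channels

A positive term is also needed for binary inputs and outputs, once asymmetric substitutions are allowed. Let $W_1$ be the binary identity matrix, and let $W_2$ map both bits to $0$, so that $C(d,W_2)=0$. For a scalar $\lambda\in(0,1)$, the mixture $Z_\lambda=\lambda W_1+(1-\lambda)W_2$ is a Z-channel.

We use the bound $C(d)\le0.4143(1-d)$ bits for $d\ge0.65$ from [4]. In nats, it gives $C(d)<0.288(1-d)$. The coding scheme below uses runs that are longer than the timing drift, an idea used for low-rate communication by Huang, Niesen and Gupta [16].

**Theorem 4.** *For fixed $d\in(0,1)$, $\liminf_{\lambda\to0}C(d,Z_\lambda)/\lambda\ge(1-d)/e$. Consequently, for each $d\in[0.65,1)$ and all sufficiently small $\lambda>0$,*

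$$C(d,Z_\lambda)>\lambda C(d,W_1)+(1-\lambda)C(d,W_2).$$

*Proof.* Let $k=\lfloor\lambda^{-1/5}\rfloor$. A frame consists of $k^2$ runs of $k^4$ equal bits. The values of the runs are independent, and each equals $1$ with probability $1/e$. We send independent frames. Revealing the output length of each frame adds at most $\ln(k^6+1)$ nats per frame, so

$$k^6\,C(d,Z_\lambda)\ge I(X;Y)-\ln(k^6+1),\tag{17}$$

where $X$ and $Y$ are the input and output of one frame.

Let $U_b$ indicate that run $b$ delivers at least one $1$. A run of ones does so with probability $\epsilon=1-(1-\lambda p)^{k^4}\sim p/k$. Therefore

$$I(X;U)=k^2\big[h(\epsilon/e)-h(\epsilon)/e\big]=(1+o(1))\,kp/e.$$

The receiver assigns the $i$th output bit to the position of the frame nearest to $1+(i-1)/p$. Given that position $t$ delivers a $1$, the index of that bit is $1+\operatorname{Bin}(t-1,p)$. Before rounding, the estimate thus has mean $t$ and variance at most $k^6/p$.

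If $t$ is at distance at least $k^{10/3}$ from both ends of its run, Chebyshev's inequality bounds the probability of assignment to a wrong run by $k^{-2/3}/p$. The other positions form a fraction $O(k^{-2/3})$ of the frame. Each position delivers a $1$ with probability $\lambda p/e$. The expected number of ones assigned to a wrong run is therefore $O(k^{1/3})$.

Let $\hat U_b$ indicate that some $1$ is assigned to run $b$. Each wrongly assigned $1$ accounts for at most two differences between $U$ and $\hat U$. By concavity of $h$,

$$H(U\mid Y)\le\sum_bh\big(\Pr(U_b\ne\hat U_b)\big)\le k^2h\big(O(k^{-5/3})\big)=o(k).$$

Thus $I(X;Y)\ge I(X;U)-H(U\mid Y)=(1+o(1))kp/e$. The first assertion follows from (17) and $k^{-5}\sim\lambda$. The second follows because $1/e>0.288$. ∎

## V. Conclusions

We have determined how much of the entropy term in the Rahmati–Duman inequality is necessary over arbitrary finite alphabets and substitution matrices. For fixed routing probabilities and a common deletion probability tending to one, the largest possible reduction is of order $(1-d)^{3/2}$. For all parameters, the smallest valid term is known to within an absolute constant per received symbol.

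The sharpened inequality also holds for binary channels, but its constant is small and we claim no new numerical bound on $C(d)$. Our counterexamples to convexity require either large alphabets or asymmetric substitutions, so Dalai's conjecture for the binary deletion channel is not settled. By Theorem 3, a proof of it would have to depend on the alphabet size.

## Appendix: Local Estimates for $A$ and $B$

We use the notation of Lemma 4. Each position belongs to $V$ independently with probability $r_2$. Given $V$, the remaining positions behave independently. Each has label 2 with probability $\beta$, and each delivers a letter, necessarily through channel 1, with probability $\rho=r_1/(1-r_2)$. Note that $1-\rho=d/(1-r_2)$.

For a set $J$ of positions outside $V$, let $F_J$ and $Y_J$ be their labels and the word they deliver, under this conditional law.

*Proof of (14).* Call a maximal interval disjoint from $V$ a gap. Given $V$, the pair $(Y_1,G)$ is equivalent to the list of words delivered by the gaps. By independence,

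$$A=E\sum_{J\text{ a gap}}I(F_J;Y_J).$$

An interval $J\subseteq\{2,\dots,N-1\}$ of length $\ell$ is a gap with probability $r_2^2(1-r_2)^\ell$.

Write $I(F_J;Y_J)$ as the average divergence of the posterior law of $F_J$ from its prior law, and keep only the one-letter words $y$. Such a word has probability $\rho(1-\rho)^{\ell-1}w$. Given $Y_J=y$, the delivering position has law $\pi$, and a position that delivers nothing has label 2 with probability $\beta/(1-\rho)$. Hence

$$\Pr(F_t=2\mid Y_J=y)-\beta=\frac{\beta(\rho-\pi_t)}{1-\rho}.$$

The prior is a product law, so the divergence is at least the sum of the marginal divergences. By Pinsker's inequality, it is at least

$$\frac{2\beta^2}{(1-\rho)^2}\sum_{t\in J}(\pi_t-\rho)^2.$$

Since $\kappa\ge1/\ell$, the triangle inequality gives

$$\Big(\sum_{t\in J}(\pi_t-\rho)^2\Big)^{1/2}\ge\sqrt\kappa-\rho\sqrt\ell\ge\sqrt\kappa\,(1-\rho\ell).$$

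For $\ell\le L$, we have $(1-\rho\ell)/(1-\rho)=1-(\ell-1)r_1/d\ge1/2$. The divergence is therefore at least $\beta^2\kappa/2$. Inequality (14) follows from

$$r_2^2(1-r_2)^\ell\,\rho(1-\rho)^{\ell-1}=r_1r_2^2d^{\,\ell-1}.$$

∎

*Proof of (15).* Condition on $V=\{v_1<\dots<v_k\}$, and let $S_i$ be the number of letters of $Y_1$ that originate before $v_i$. Given $Y_1$, the word $G$ is equivalent to $(S_1,\dots,S_k)$. By the chain rule,

$$H(G\mid Y_1)\ge\sum_{1<i<k}H\big(S_i\mid Y_1,(S_l)_{l\ne i}\big).$$

Fix $i$, put $v=v_i$, and let $J$ be the interval strictly between $v_{i-1}$ and $v_{i+1}$, of length $\ell$. The conditioning in the $i$th term reveals exactly the word $Y_{J\setminus\{v\}}$ and the words delivered by the gaps outside $J$. By independence, this term is the conditional entropy, given $Y_{J\setminus\{v\}}$, of the number of its letters that originate before $v$.

Put $\pi_{<v}=\sum_{t<v}\pi_t$ and $\pi_{>v}=\sum_{t>v}\pi_t$. For $\ell\ge2$, the one-letter word $y$ contributes

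$$\rho(1-\rho)^{\ell-2}\,w\,(\pi_{<v}+\pi_{>v})\,h\Big(\frac{\pi_{<v}}{\pi_{<v}+\pi_{>v}}\Big)\ge2\rho(1-\rho)^{\ell-2}\,w\,\pi_{<v}\pi_{>v}.$$

Here we used $h(u)\ge2u(1-u)$ and $\pi_{<v}+\pi_{>v}\le1$. The contribution is zero when $\pi_{<v}+\pi_{>v}=0$, which includes the case $\ell=1$.

A given pair $(J,v)$ arises in this way with probability $r_2^3(1-r_2)^{\ell-1}$, and

$$r_2^3(1-r_2)^{\ell-1}\,\rho(1-\rho)^{\ell-2}=r_1r_2^3d^{\,\ell-2}\ge r_1r_2^3d^{\,\ell-1}.$$

Finally, $2\sum_{v\in J}\pi_{<v}\pi_{>v}$ is the expected number of positions strictly between $T$ and $T'$, which is $E(|T-T'|-1)_+$. Summing over $J$, $v$ and $y$ proves (15). ∎
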